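# Stable but Hard to Tune: Worst-Case Sample Bounds for Choosing Fairness Multipliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair classifiers are often trained by adding a surrogate penalty to the loss and tuning its Lagrange multiplier. We ask how much data from a target population is needed to choose the multipliers of $k$ constraints once the training set is fixed. We assume that the fairness gaps are continuous, change sign across the search box, and are resolved by a grid with $G$ steps per axis. For a fixed small tolerance and $G$ above an absolute constant, the worst-case number of examples from each compared subgroup is $\Theta(\log\log G)$ for one constraint and $\Theta(k\log G)$ for every $k\ge2$. Thus equalized odds can be exponentially more costly to tune than equality of opportunity. With several constraints, no selection rule improves on the sample size of exhaustive search by more than a constant factor. The lower bounds allow unlimited computation, and hold for logistic regression with linear, sigmoid or log-sigmoid surrogates on training sets where the objective is strictly convex. They use very high-dimensional features and a target that differs from the training data.

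## 1 Introduction

The Lagrangian approach to fair classification has two stages. A surrogate of the fairness gap is scaled by a multiplier and added to the training loss. The multiplier is then adjusted until the classifier's hard decisions are fair.

Bendekgey & Sudderth [3] study the first stage. They identify multipliers at which the objective becomes unbounded below, and propose surrogates that remain stable for flexible models. For the second stage, they find a multiplier at which the gap has changed sign, and then sweep a dense grid or use binary search. They impose one constraint at a time.

Their objective extends to several constraints by adding more penalties. We show that the second stage then needs far more data in the worst case, even when the first is perfectly stable. In our setting the training set is fixed, and one of the resulting models must be selected using a sample from a possibly different target population. We grant the analogue of their protocol: each gap is continuous and changes sign along its own axis, and a grid with $G$ steps per axis is fine enough. A fair model therefore exists. For fixed small tolerance and large enough $G$, we determine the worst-case cost of finding it.

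| Constraints | Examples per subgroup | Optimal rule |
|---|---|---|
| One (equality of opportunity) | $\Theta(\log\log G)$ | Bisection with early stopping |
| Two (equalized odds) | $\Theta(\log G)$ | Exhaustive grid search |
| Any $k\ge2$ | $\Theta(k\log G)$ | Exhaustive grid search |

The lower bound for $k\ge2$ is our main result. Even for constant $G$, it shows that finding a fair model can take $\Omega(k)$ examples per subgroup, although checking a given model takes $O(\log k)$. For $k\ge4$, it holds even if every grid step in a multiplier decreases that multiplier's own gap.

**Tuning multipliers.** Lohaus et al. [13] use continuity and a sign change to justify binary search. Agarwal et al. [1] suggest grid search when there are few constraints, and Zhang et al. [15] bisect on validation data. Cotter et al. [7] obtain validation guarantees, for randomized classifiers, that depend on a covering of the multiplier space and not on the model. Our upper bound for $k\ge2$ is this standard covering argument. Our upper bound for $k=1$ follows a principle of holdout reuse [4, 8]. We know of no earlier matching lower bounds in $G$ and $k$. Nachum & Jiang [14] observed that predictions need not vary monotonically as a fairness constraint is tightened.

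**Finding zeros.** Hirsch et al. [11] showed that Brouwer fixed points require many function evaluations in two or more dimensions. Hollender et al. [12] study evaluation counts under the sign conditions used here. Such bounds do not limit a tuner that may evaluate every model on its sample. Allouah & Duchi [2] show that benchmarks with several criteria can be hard to reuse when models are submitted adaptively. Our family of models is fixed and public.

## 2 Surrogates and Multiplier Selection

### 2.1 The Training Objective

Constraint $j$ compares two subgroups, or *cells*, $A_j$ and $B_j$. They consist of the members of groups $a$ and $b$ that have label $y_j$, possibly within a given stratum. The $2k$ cells are disjoint. Equality of opportunity has $k=1$, equalized odds [9] has $k=2$, and imposing these within several strata gives larger $k$.

Let $\sigma$ be the sigmoid and $\operatorname{sp}(r)=\log(1+e^r)$. The logistic loss is $\ell(r,0)=\operatorname{sp}(r)$ and $\ell(r,1)=\operatorname{sp}(-r)$. For a training set $\mathcal D$ of size $N$, the objective of [3] with $k$ penalties is

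$$\mathcal L_\lambda(\mathbf w)=\frac1N\sum_{\mathcal D}\ell(\mathbf w^T\mathbf x,y)+\sum_{j=1}^k\lambda_j\Big(\frac1{|A_j|}\sum_{A_j}g_j(\mathbf w^T\mathbf x)-\frac1{|B_j|}\sum_{B_j}g_j(\mathbf w^T\mathbf x)\Big).\tag{1}$$

We call a surrogate $g$ *regular* if it is twice continuously differentiable, $0<g'\le1$, and $|g''|\le\sigma'$. This covers $r$, $\sigma(r)$, $\log\sigma(r)$ and $-\log\sigma(-r)$.

We call a training set *stable* if $|A_j|=|B_j|=p_jN$ for each $j$, and (1) is strictly convex and attains its minimum whenever $0\le\lambda_j\le p_j/4$ for all $j$. For comparison, Theorem 6 of [3] bounds the degeneracy thresholds of the log-sigmoid under equality of opportunity below by $p_1$.

Writing $u_j=4\lambda_j/p_j$, a stable training set defines minimizers $\mathbf w(u)$ and classifiers $h_u(\mathbf x)=1\{\mathbf w(u)^T\mathbf x>0\}$ for $u\in[0,1]^k$. Our lower bounds use these families. Our upper bounds hold for any family $(h_u)$, including deep networks.

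### 2.2 The Tuning Problem

A *target* specifies a feature distribution for each cell. Its gaps are

$$\Delta_j(u)=\Pr(h_u=1\mid A_j)-\Pr(h_u=1\mid B_j).$$

Unless stated otherwise, norms and Lipschitz constants refer to the maximum norm. For an integer $G\ge2$ and $0<\epsilon\le1$, a target is $(G,\epsilon)$-*admissible* if $\Delta$ is continuous and satisfies:

- **Bracketing.** $\Delta_j(u)\ge0$ when $u_j=0$, and $\Delta_j(u)\le0$ when $u_j=1$.
- **Resolution.** $\|\Delta(u)-\Delta(u')\|\le\epsilon/2$ whenever $\|u-u'\|\le1/G$.

By the Poincaré–Miranda theorem, every continuous map $[0,1]^k\to\mathbb R^k$ with the bracketing property has a zero.

A *tuner* knows the family and receives $n$ independent target examples from each cell. It may use randomness and unlimited computation, and it outputs any $u\in[0,1]^k$, on or off the grid. It *succeeds* if $\|\Delta(u)\|\le\epsilon$.

A target has *error level* $\nu\in[\epsilon,1]$ if every $h_u$ misclassifies at most a fraction $\nu$ of each cell. Every target has error level 1.

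## 3 The Cost of Tuning

Below, $c>0$ and $G_0$ are absolute constants, and $0<\delta<1$. Proofs are in the appendices.

**Theorem 1** (One constraint)**.** *Let $k=1$.*

*(1) For any family, there is a tuner that succeeds with probability at least $1-\delta$ on every $(G,\epsilon)$-admissible target of error level $\nu$, provided $n\ge20\nu\epsilon^{-2}\log(2\lceil\log_2G\rceil/\delta)$.*

*(2) Let $G\ge G_0$ and $\epsilon\le1/200$. For any regular surrogate, there are a stable training set and finitely many $(G,\epsilon)$-admissible targets of error level $200\epsilon$ such that every tuner with $n\le c\,\epsilon^{-1}\log\log G$ succeeds with probability at most $0.7$ on one of them.*

**Theorem 2** (Several constraints)**.** *Let $k\ge2$.*

*(1) For any family, there is a tuner that succeeds with probability at least $1-\delta$ on every $(G,\epsilon)$-admissible target of error level $\nu$, provided $n\ge80\nu\epsilon^{-2}\log(2k(G+1)^k/\delta)$.*

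*(2) Let $G\ge G_0$ and $\epsilon\le1/200$. For any regular surrogates, there are a stable training set and finitely many $(G,\epsilon)$-admissible targets of error level $200\epsilon$ such that every tuner with $n\le c\,\epsilon^{-1}k\log G$ succeeds with probability at most $0.7$ on one of them. If $k\ge4$, then on these targets each $\Delta_j$ strictly decreases whenever $u_j$ alone increases by $1/G$.*

Taking $\delta=1/4$ and fixing $\epsilon$ gives the table in Sec. 1. Among targets of error level $200\epsilon$, the bounds also match in $\epsilon$.

The lower bounds require the target's feature distribution to be unknown. If it is known exactly, a boosting argument in the style of Hébert-Johnson et al. [10] removes the dependence on $G$.

**Theorem 3** (Known feature distribution)**.** *Suppose each cell has probability at least $p$ in the target population, and the tuner knows the population's overall feature distribution $\mu$. Suppose $u\mapsto h_u$ is continuous in $L^2(\mu)$ and bracketing holds. Let $R=\lfloor8k/(p\epsilon^2)\rfloor+1$. Then $n=R\lceil80\epsilon^{-2}\log(2kR/\delta)\rceil$ suffices for success with probability at least $1-\delta$.*

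## 4 Hiding a Fair Model

### 4.1 Zeros of a Mean Field

We first prove a lower bound that involves no classifiers. A $(k,L,m)$-*system* consists of a finite set $\Omega$ of *records*, maps $F_\omega:[0,1]^k\to[-1,1]^k$ for $\omega\in\Omega$, and a finitely supported prior over distributions $Q$ on $\Omega$. Writing $\bar F=\mathbb E_{\omega\sim Q}F_\omega$, we require:

- Every $F_\omega$ is $L$-Lipschitz and has the bracketing property.
- Components of $F_\omega$ beyond the second do not depend on $\omega$.
- Any estimator given $m$ independent records from $Q$ finds a point with $\|\bar F(u)\|\le1/25$ with probability at most $0.6$, averaged over the prior.

**Theorem 4** (General case for hidden zeros)**.** *There are absolute constants $c_1>0$ and $L_0$ such that for all $L\ge L_0$:*

*(1) A $(1,L,\lfloor c_1\log\log L\rfloor)$-system exists.*

*(2) For every $k\ge2$, a $(k,L,\lfloor c_1k\log L\rfloor)$-system exists. If $k\ge4$, each component $F_{\omega,j}$ can be taken non-increasing in $u_j$.*

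Many false zeros in the sample are not enough to prove this. They also arise when $k=1$, where the boundary signs guide bisection past them. A lower bound must break the link between the boundary and the true zero.

As in Hirsch et al. [11], we put the zero at the end of a path that starts on the boundary. Our addition is to weave this path among many decoy strands. Every record shows the true strand and a small random fraction of the decoys, so decoys barely affect the mean. In a small sample, however, some decoys appear in every record. When the true strand meets one of these, the data cannot reveal whether the two crossed or only touched.

To gain the factor $k$, we coil a very large planar instance into the cube. This plays the role of the snake embedding of Chen et al. [6]. We use nested helices, which have an explicit decoding map and constants independent of $k$.

### 4.2 Realization by Stable Surrogates

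The following tool transfers Theorem 4 to the objective (1). Its proof uses approximation by differences of log-sum-exp functions, as in Calafiore et al. [5].

**Lemma 5.** *Fix regular surrogates, a continuous $\gamma:[0,1]^k\to\mathbb R^d$, and $\eta>0$. There is a stable training set whose minimizer $\mathbf w(u)=(t,v,z)\in\mathbb R^k\times\mathbb R\times\mathbb R^d$ is continuous in $u$ and satisfies $v>0$ and $\|z/v-\gamma(u)\|\le\eta$ for all $u$.*

## 5 Discussion and Limitations

A stability guarantee for training, even one as strong as strict convexity, does not make several multipliers cheap to tune. This is a worst-case conclusion. Our training sets and feature dimensions are enormous, the constants are not optimized, and the target differs from the training distribution. We make no claim that benchmark data behave this way.

The lower bounds concern selection of one model from the family. They do not apply to randomized mixtures, post-processing [9], or retraining on target data. For unrestricted error levels, a factor of $1/\epsilon$ separates our upper and lower bounds, and we leave this gap open.

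## A Upper Bounds

Let $\hat\Delta$ denote the empirical gaps. For fixed $u$ and $j$, the error $\hat\Delta_j(u)-\Delta_j(u)$ is a sum of $2n$ independent centered terms, each bounded by $1/n$. Labels are constant within a cell, so the total variance is at most $2\nu/n$. Bernstein's inequality gives

$$\Pr\big(|\hat\Delta_j(u)-\Delta_j(u)|>s\big)\le2\exp\big(-ns^2/(5\nu)\big),\qquad0<s\le\nu.\tag{2}$$

*Proof of Theorem 1(1).* Start with the interval $[0,1]$. While it contains an interior grid point, evaluate $\hat\Delta$ at its middle grid point, breaking ties to the left. If $|\hat\Delta|\le\epsilon/2$, output that point. Otherwise keep the right part if $\hat\Delta>0$, and the left part if $\hat\Delta<0$. When no interior grid point remains, output the left endpoint.

Consider a reference search that never stops early and keeps the right part exactly when $\Delta\ge0$. It evaluates at most $\lceil\log_2G\rceil$ points, and these do not depend on the sample. By (2), all their estimates are accurate to $\epsilon/2$ with probability at least $1-\delta$.

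On this event the tuner follows the reference search until it stops. An early stop has $|\Delta|\le\epsilon$. Otherwise the final endpoints are adjacent, with $\Delta\ge0$ on the left and $\Delta\le0$ on the right. Resolution then gives $|\Delta|\le\epsilon/2$ at the output. □

*Proof of Theorem 2(1).* Since $\Delta$ has a zero, some grid point has $\|\Delta\|\le\epsilon/2$. By (2), all $k(G+1)^k$ grid estimates are accurate to $\epsilon/4$ with probability at least $1-\delta$. The grid minimizer of $\|\hat\Delta\|$ then has $\|\Delta\|\le\epsilon$. □

*Proof of Theorem 3.* Each cell has a density at most $1/p$ with respect to $\mu$. Hence $\Delta_j(u)=\langle\rho_j,h_u\rangle$ in $L^2(\mu)$, where the difference of densities $\rho_j$ satisfies $\|\rho_j\|_2^2\le2/p$. Maintain guesses $\rho_j^\circ$, initially zero, and put $\Delta_j^\circ(u)=\langle\rho_j^\circ,h_u\rangle$.

In each round, use Brouwer's theorem to choose a fixed point $u$ of the map that clips $u+\Delta^\circ(u)$ to the cube. There $\Delta_j^\circ>0$ forces $u_j=1$, and $\Delta_j^\circ<0$ forces $u_j=0$. Bracketing gives $\Delta_j^\circ(u)\Delta_j(u)\le0$ for all $j$.

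Estimate $\Delta(u)$ from a fresh batch of $n/R$ examples per cell. By (2) with $\nu=1$, all estimates in the first $R$ rounds are accurate to $\epsilon/4$ with probability at least $1-\delta$. If $\|\hat\Delta(u)\|\le3\epsilon/4$, output $u$.

Otherwise choose $j$ and a sign $s$ with $s\hat\Delta_j(u)>3\epsilon/4$. Then $s\langle\rho_j-\rho_j^\circ,h_u\rangle>\epsilon/2$. Adding $(s\epsilon/2)h_u$ to $\rho_j^\circ$ therefore reduces $\sum_j\|\rho_j-\rho_j^\circ\|_2^2$ by at least $\epsilon^2/4$. This sum starts at no more than $2k/p$, so fewer than $R$ updates occur. □

## B Construction of Hard Systems

### B.1 One Multiplier

*Proof of Theorem 4(1).* Let $r=\lfloor\log_2(L/4)\rfloor$ and $T=2^r$. Draw a hidden integer $J$ uniformly from $\{0,\dots,T-1\}$. A record lists its $r$ binary digits, each erased independently with probability $1/4$.

For an integer $0\le t<T$, find the most significant unerased digit at which $t$ and $J$ differ. Set $F_\omega(t)=1$ if $J$ has the larger digit there, and $F_\omega(t)=-1$ if $t$ does. If there is no such digit, set $F_\omega(t)=0$. Put $F_\omega(-1)=1$ and $F_\omega(T)=-1$, and interpolate linearly. After rescaling $[-1,T]$ to $[0,1]$, bracketing holds and the Lipschitz constant is at most $2(T+1)\le L$.

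For $t\ne J$, the most significant differing digit is unerased with probability $3/4$. Thus $\bar F\ge1/2$ at integers below $J$, $\bar F\le-1/2$ at integers above $J$, and $\bar F(J)=0$. Any point with $|\bar F|\le1/25$ identifies $J$ by rounding.

Suppose $m\le\frac14\log_2r$. Some digit is erased in all $m$ records, except with probability $(1-4^{-m})^r\le e^{-\sqrt r}$. This is at most $0.2$ for large $L$. Given the records, such a digit is uniform. The success probability is therefore at most $0.2+0.8/2=0.6$. □

### B.2 Two Multipliers

**Lemma 6.** *For every sufficiently large integer $T$, there are finitely many $O(T)$-Lipschitz maps $W_\omega:\mathbb R^2\to[-1,1]^2$ and a finitely supported prior over distributions $Q$ such that:*

*(1) For $i=1,2$, $W_{\omega,i}(u)\ge0$ if $u_i\le1/4$, and $W_{\omega,i}(u)\le0$ if $u_i\ge3/4$.*

*(2) With $\bar W=\mathbb E_QW_\omega$, any estimator using $m\le(\log T)/48$ independent records finds a point with $\|\bar W(u)\|\le1/5$ with probability at most $0.6$, averaged over the prior.*

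*Proof.* **Strands and records.** Take tracks $-T,\dots,T$, with strand $j$ starting on track $j$. In round $t=1,\dots,T$, pair the tracks $\{j,j+1\}$ for which $j\equiv t\pmod2$. An independent fair bit decides whether each pair exchanges its strands. These bits form the hidden *wiring*, which determines $Q$.

Let $\phi(t)$ be the track of strand 0 after round $t$, with $\phi(0)=0$. Extend $\phi$ linearly between integers and as a constant on each side of $[0,T]$. It is 1-Lipschitz.

To draw a record, mark strand 0, and mark each other strand independently with probability $q=1/400$. The record $\omega$ is the set of sites $(t,j)$, $0\le t\le T$, occupied by marked strands. It does not say which strand occupies which site.

**The field.** Let $Z_\omega\subset\mathbb R^2$ be the union of:

- the ray $(-\infty,0]\times\{0\}$;
- all segments joining sites $(t-1,j),(t,j')\in\omega$ with $|j-j'|\le1$;
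- the rays $[T,\infty)\times\{j\}$ for $(T,j)\in\omega$.

Define $H_\omega(x,y)=(1-\operatorname{dist}_1((x,y),Z_\omega))_+$, using the $\ell_1$ distance. Let $\beta_1,\beta_2,\beta_3$ be $x+3$, $x+2$ and $T+1-x$, each clipped to $[0,1]$. Let $\tilde y$ be $y$ clipped to $[-1,1]$. For any $H:\mathbb R^2\to[0,1]$, define $V[H]=(V_1,V_2)$ by

$$\begin{aligned}V_1&=(1-\beta_1)+\beta_1\big(2\beta_3H(x,y)-1\big),\\V_2&=-(1-\beta_2)\tilde y+\beta_2\big(H(x,y+1)-H(x,y-1)\big).\end{aligned}\tag{3}$$

The map $V[H_\omega]$ takes values in $[-1,1]^2$ and has an absolute Lipschitz constant. It has $V_1=1$ for $x\le-3$ and $V_1=-1$ for $x\ge T+1$. Since $Z_\omega$ lies in the strip $|y|\le T$, it has $V_2\ge0$ for $y\le-T-2$ and $V_2\le0$ for $y\ge T+2$. Therefore

$$W_\omega(u)=V[H_\omega]\big(4(T+3)(u_1-\tfrac12),\,4(T+3)(u_2-\tfrac12)\big)$$

is $O(T)$-Lipschitz and satisfies part (1).

**Decoys barely change the mean.** Fix the wiring. Because $\phi$ is 1-Lipschitz, the $\ell_1$ distance from $(x,y)$ to its graph is $|y-\phi(x)|$. Put $H^*(x,y)=(1-|y-\phi(x)|)_+$.

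The graph is contained in $Z_\omega$. Thus $H_\omega(x,y)\ne H^*(x,y)$ only if another segment or ray of $Z_\omega$ passes at distance less than 1 from $(x,y)$. That piece has an endpoint $(t,j)$ occupied by a marked strand other than 0, with

$$|t-\min(x,T)|<2,\qquad|j-y|<2.$$

At most 16 sites satisfy these inequalities, so $|\mathbb E_QH_\omega-H^*|\le16q$ everywhere. Since (3) is affine in $H$,

$$\big\|\mathbb E_QV[H_\omega]-V[H^*]\big\|\le32q=0.08.\tag{4}$$

**An approximate zero reveals $\phi(T)$.** Suppose the mean field has norm at most $1/5$ at $(x,y)$. By (4), $V=V[H^*]$ has norm below $1/3$ there. Write $r=y-\phi(x)$.

If $|r|>1$, then $V_1=-1$ when $x\ge-2$, and $|V_2|=1$ when $x<-2$. Both are impossible, so $|r|\le1$. In this range (3) gives $V_2=-r$, using $\phi(x)=0$ wherever $\beta_2<1$. Hence $|r|<1/3$ and $H^*(x,y)>2/3$.

If $x\le T$, this would force $V_1>1/3$. We conclude that $x>T$ and $|y-\phi(T)|<1/3$. Rounding $y$ recovers $\phi(T)$.

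**The sample does not reveal $\phi(T)$.** Call a strand other than 0 a *twin* if it is marked in all $m$ records. Let $\mathcal E$ be the event that strand 0 is paired with a twin in some round.

On $\mathcal E$, flip the wiring bit of the first such pairing, and keep all marks fixed. Earlier rounds are unchanged, so this is a probability-preserving involution of $\mathcal E$. It exchanges the later trajectories of strand 0 and the twin, and affects no other strand. Every record is therefore unchanged, while $\phi(T)$ changes. For each value of its random seed, an estimator is correct on at most one outcome of each matched pair. Thus

$$\Pr(\text{success})\le\tfrac12+\tfrac12\Pr(\mathcal E^c).\tag{5}$$

**A twin is met with high probability.** Since $|\phi(t-1)|\le T-1$, strand 0 belongs to a pair in every round $t$. Let $M_t$ be the midpoint of that pair. Then $\phi(t)=M_t\pm\frac12$ with a fresh fair sign, and $M_{t+1}=M_t\pm1$ with the same sign. So $M_t$ is a simple random walk. Since $\phi(T)$ determines $M_T$, each value of $\phi(T)$ has probability at most $(T-1)^{-1/2}$. It follows that $\Pr(|\phi(T)|<T^{1/4})\le6T^{-1/4}$.

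Two strands change order only when paired. The number of strands below strand 0 changes by $\phi(T)$ overall, so strand 0 is paired with at least $|\phi(T)|$ distinct strands. Given the wiring, each is independently a twin with probability $q^m\ge T^{-1/8}$. Hence

$$\Pr(\mathcal E^c)\le6T^{-1/4}+\exp(-T^{1/8})\le0.2$$

for large $T$. Together with (5), this proves part (2). □

### B.3 Many Multipliers

*Proof of Theorem 4(2).* For $k\in\{2,3\}$, restrict the maps of Lemma 6 to the unit square, with $T$ a small constant multiple of $L$. If $k=3$, let the third component be zero.

Now let $k\ge4$. Put $r=\lfloor k/4\rfloor-1$, take an integer $K\ge8$, and apply Lemma 6 with $T=K^{r+1}$.

**The helices.** Reserve the coordinates $u_1,\dots,u_4$. Use $4r$ further coordinates to form complex numbers $\xi_{i,l}$, for $i\in\{1,2\}$ and $1\le l\le r$. Each real or imaginary part equals $2u_j-1$ for its own coordinate $u_j$. Define

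$$\Psi(\xi)=\min(2|\xi|,1)\,(\xi/|\xi|)^K,\qquad\zeta_{i,1}=e^{\mathrm iKu_{i+2}},\qquad\zeta_{i,l}=\Psi(\xi_{i,l-1})\quad(l\ge2),$$

with $\Psi(0)=0$. Differentiating in polar coordinates shows that $\Psi$ is $2K$-Lipschitz in the Euclidean norm. So the defect $E(u)=\max_{i,l}|\zeta_{i,l}-\xi_{i,l}|$ is $O(K)$-Lipschitz. When $r=0$, set $E=0$. All implied constants here are independent of $k$.

Where $E<1/2$, induction on $l$ gives $|\zeta_{i,l}|=1$ and $|\xi_{i,l}|>1/2$. The principal argument of $\xi_{i,l}/\zeta_{i,l}$ then lies in $(-\pi/6,\pi/6)$. On this set, define a decoding map $D=(D_1,D_2)$ by

$$D_i(u)=u_{i+2}+\sum_{l=1}^rK^{-l}\operatorname{Arg}(\xi_{i,l}/\zeta_{i,l}).\tag{6}$$

It satisfies $|D_i-u_{i+2}|\le\pi/(6(K-1))<0.08$.

Choose local branches $\theta_l$ of $\arg\xi_{i,l}$, and put $\theta_0=u_{i+2}$. The $l$-th argument in (6) equals $\theta_l-K\theta_{l-1}$ up to a locally constant term. The sum telescopes, so locally $D_i=K^{-r}\theta_r+\text{constant}$. Consequently $D$ is locally $6K^{-r}$-Lipschitz.

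**The field.** Let $\chi=\min(1,(2-8E)_+)$ and $\kappa(s)=(1-8s)_+-(8s-7)_+$. For $i=1,2$, set

$$F_{\omega,i}(u)=\tfrac12\big(\chi(u)W_{\omega,i}(D(u))+\kappa(u_i)\big),\qquad F_{\omega,i+2}(u)=u_i-u_{i+2},$$

where the product is zero when $E\ge1/4$. The two components belonging to $\xi_{i,l}$ are the real and imaginary parts of $(\zeta_{i,l}-\xi_{i,l})/2$. Any remaining components are zero.

Each component lies in $[-1,1]$, satisfies bracketing, and is non-increasing in its own coordinate. For the first two, this uses $\kappa(0)=1$, $\kappa(1)=-1$, and the fact that $\chi$ and $D$ do not depend on $u_1,u_2$. Only these two components depend on $\omega$.

The field is locally Lipschitz with constant $O(K+TK^{-r})=O(K)$. Since the cube is convex, the same bound holds globally. We may therefore take $K=\lfloor L/C\rfloor$ for an absolute constant $C$.

**Decoding.** Suppose $\|\bar F(u)\|\le1/25$. Then $E\le2\sqrt2/25<1/8$, so $\chi=1$. We also have $|u_i-u_{i+2}|\le0.04$, and thus $|D_i-u_i|<1/8$.

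If $\kappa(u_i)>0$, then $u_i<1/8$ and $D_i<1/4$, so $\bar W_i(D)\ge0$ by Lemma 6(1). Similarly, $\kappa(u_i)<0$ implies $\bar W_i(D)\le0$. The two terms of $\bar F_i$ cannot cancel, and so $\|\bar W(D(u))\|\le2/25<1/5$.

The map $D$ does not depend on $Q$. By Lemma 6(2), an estimator finds such a $u$ with probability at most $0.6$ whenever

$$m\le\frac{\log T}{48}=\frac{\lfloor k/4\rfloor\log K}{48}.$$

For $L\ge L_0$, the right side is at least $c_1k\log L$. □

## C From Hard Systems to Fair Logistic Regression

*Proof of Lemma 5.* We will have $|A_j|=|B_j|$, so that

$$N\mathcal L_\lambda=\sum_{\mathcal D}\ell+\sum_j\frac{u_j}4\Big(\sum_{A_j}g_j-\sum_{B_j}g_j\Big).$$

A *neutral pair* consists of two examples that differ only in their sensitive attribute. It keeps the cells balanced and contributes nothing to any penalty. We specify each feature vector through its score, which is a linear function of $(t,v,z)$. Let $M$ be a large integer, chosen last.

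**Encoding the multipliers.** Put $M$ examples with score $t_j$ in $A_j$, and $M$ with score $-t_j$ in $B_j$. They contribute $MC_j$, where

$$C_j=\operatorname{sp}(t_j)+\operatorname{sp}(-t_j)+\frac{u_j}4\big(g_j(t_j)-g_j(-t_j)\big).$$

Regularity gives $C_j''\ge\frac32\sigma'(t_j)>0$ and $C_j\ge|t_j|/2$. So $C_j$ has a unique minimizer $\tau_j(u_j)$, which is continuous in $u_j$ and solves

$$\tanh(\tau_j/2)+\frac{u_j}4\big(g_j'(\tau_j)+g_j'(-\tau_j)\big)=0.$$

Since $g_j'>0$, the value of $\tau_j$ determines $u_j$. Hence $\tau=(\tau_1,\dots,\tau_k)$ is a homeomorphism from the cube onto a compact set $S$.

**Encoding a constant.** Add $2M$ neutral pairs with label 1 and $M$ with label 0, all with score $v\log2$. Their loss is $MC_0(v)$, where $C_0$ is coercive, has positive second derivative, and is minimized at $v=1$.

**Encoding $\gamma$.** We treat each output coordinate separately, and write $z$ for its weight. Let $\psi$ be the corresponding component of $\gamma\circ\tau^{-1}$. For a finite net $\{t^{(i)}\}$ of $S$ and $\beta>0$, define the affine functions

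$$b_i(t)=2\beta\langle t,t^{(i)}\rangle-\beta\|t^{(i)}\|_2^2,\qquad a_i(t)=b_i(t)+2\psi(t^{(i)}).$$

The ratio $\sum_ie^{a_i}/\sum_ie^{b_i}$ averages the values $e^{2\psi(t^{(i)})}$, with weights proportional to $e^{-\beta\|t-t^{(i)}\|_2^2}$. Choose a fine net and then a large $\beta$. By uniform continuity, half the logarithm of this ratio is as close to $\psi$ as desired, uniformly on $S$.

For each $i$, add two neutral pairs with label 0 and scores $a_i(t)-z-\Lambda$ and $b_i(t)+z-\Lambda$. All constant terms are multiplied by $v$, so the scores are linear. For fixed $(t,v)$, the resulting loss is coercive in $z$ with positive second derivative. Its minimizer $Z(t,v)$ is therefore continuous.

At $v=1$, multiply the derivative in $z$ by $e^\Lambda/2$. As $\Lambda\to\infty$, it converges uniformly on compact sets to

$$e^z\sum_ie^{b_i(t)}-e^{-z}\sum_ie^{a_i(t)}.$$

This is strictly increasing in $z$ and vanishes at half the logarithm of the ratio above. Fix $\Lambda$ large enough that $Z(t,1)$ is as close to $\psi(t)$ as desired on $S$.

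**The joint minimizer.** The full objective is

$$N\mathcal L_\lambda=M\,C(t,v;u)+J(t,v,z),\qquad C=\sum_{j=0}^kC_j,$$

where $J\ge0$ is convex and independent of $M$ and $u$. The Hessian is positive definite: $C$ contributes in every direction that moves $(t,v)$, and $J$ contributes in every direction that moves only $z$. The objective is also coercive. The training set is therefore stable, and its minimizer is continuous in $u$ by the implicit function theorem.

Comparing the minimizer with $(\tau(u),1,0)$ gives

$$C(t,v;u)-C(\tau(u),1;u)\le\frac1M\max_{t'\in S}J(t',1,0).$$

The function $C$ is jointly continuous, is coercive uniformly in $u$, and has the unique minimizer $(\tau(u),1)$. By compactness, $(t,v)\to(\tau(u),1)$ uniformly in $u$ as $M\to\infty$. Each output weight equals its own $Z(t,v)$, so a sufficiently large $M$ completes the proof. □

*Proof of Theorems 1(2) and 2(2).* Take the $(k,L,m)$-system of Theorem 4 with $L=G/200$, and put $\eta=1/1000$. Apply Lemma 5 with one output coordinate for each pair $(\omega,j)$, so that

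$$\Big|\frac{z_{\omega,j}(u)}{v(u)}-F_{\omega,j}(u)-\eta(1-2u_j)\Big|\le\frac\eta{2G}.\tag{7}$$

This training set does not depend on $Q$.

**The targets.** Let $\alpha=200\epsilon\le1$, and let $\mathbf e_v$ and $\mathbf e_{\omega,j}$ be coordinate vectors. For each $Q$ in the support of the prior, generate an example of $A_j$ or $B_j$ as follows.

With probability $1-\alpha$, take $\mathbf x=(2y_j-1)\mathbf e_v$, which every $h_u$ classifies correctly. Otherwise draw $U$ uniformly from $[-2,2]$ and take

$$\mathbf x=U\mathbf e_v+\mathbf e_{\omega,j}\ \text{ in }A_j,\qquad\mathbf x=U\mathbf e_v\ \text{ in }B_j.$$

Here $\omega\sim Q$ if $j\le2$. For $j>2$, we use one fixed record that does not depend on $Q$. The target has error level $\alpha$.

Since $|z_{\omega,j}/v|<2$, we have $\Pr_U(Uv+z_{\omega,j}>0)=\frac12+z_{\omega,j}/(4v)$. Therefore

$$\Delta_j(u)=50\epsilon\;\mathbb E\,\frac{z_{\omega,j}(u)}{v(u)},\qquad\Big\|\frac{\Delta(u)}{50\epsilon}-\bar F(u)\Big\|\le2\eta.\tag{8}$$

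**Admissibility.** The gaps are continuous, and bracketing follows from (7) and the bracketing of $F_\omega$. If $\|u-u'\|\le1/G$, then (8) gives

$$\|\Delta(u)-\Delta(u')\|\le50\epsilon\,(1/200+4\eta)<\epsilon/2.$$

For $k\ge4$, increasing $u_j$ by $1/G$ changes each $z_{\omega,j}/v$ by at most $-2\eta/G+\eta/G<0$. This proves the monotonicity claim.

**The reduction.** By (8), a successful tuner outputs a point with $\|\bar F(u)\|\le1/50+2\eta<1/25$. Its sample can be simulated exactly from a random number $R$ of independent records, where $\mathbb ER\le2\alpha n=400\epsilon n$. An estimator with $m$ records can run this simulation whenever $R\le m$. By Markov's inequality, the tuner's success probability, averaged over the prior, is at most

$$0.6+\Pr(R>m)\le0.6+\frac{400\epsilon n}{m+1}.$$

This is at most $0.7$ when $n\le(m+1)/(4000\epsilon)$, and the same bound then holds for at least one target. Substituting the values of $m$ from Theorem 4 proves both lower bounds. □
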